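# PERFECT MATCHING IS HARD FOR LP-BASED VARIABLE BRANCHING ON EVERY SMALL FORMULATION

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lagrangean relaxation can be stronger than the linear programming relaxation of the same formulation. We show that this advantage cannot always be recovered by reformulating the problem and then branching on variables. Take any mixed-integer formulation of perfect matching on $n$ vertices whose constraints do not depend on the costs. Suppose that its number of inequalities and the total range of its integer variables are at most $2^{n^{1/150}}$. For all large even $n$ there are 0-1 costs for which no LP-based tree with $2^{n^{1/150}}$ leaves proves even a fraction $n^{-1/75}$ of the optimal value. The tree may be chosen with full knowledge of the costs. A bound of the same kind holds for traveling-salesman instances on which the 2-matching Lagrangean relaxation is exact at the root. No complexity assumption is used.

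## 1. INTRODUCTION

Consider a mixed-integer program with bounded variables,

$$(\mathrm P)\qquad \min\{cx:\ Ax\ge b,\ x\in X\},$$

in which $X$ contains the integrality conditions and some specially structured constraints. For $\lambda\ge0$ its Lagrangean relaxation is

$$(\mathrm{PR}_\lambda)\qquad \min\{cx+\lambda(b-Ax):\ x\in X\}.$$

Geoffrion [9] showed that the best bound of this form is the value of

$$(\mathrm P^*)\qquad \min\{cx:\ Ax\ge b,\ x\in \operatorname{conv}X\}.$$

If dropping integrality never changes the value of $(\mathrm{PR}_\lambda)$, a condition he called the Integrality Property, then nothing is gained over linear programming. He concluded that relaxations without this property seem to have the greater potential in branch-and-bound.

That comparison holds the formulation fixed. In each of the three examples of [9], however, $\operatorname{conv}X$ has a small linear description once extra variables are allowed. An LP-based code given the right formulation therefore obtains the same bounds. Where no small description exists, one might expect a moderate amount of branching to make up the difference. So it is natural to ask whether an efficiently solvable Lagrangean relaxation can do anything that reformulation and LP-based enumeration cannot do together.

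The purpose of this paper is to show that it can, when enumeration means branching on variables as in [9]. The subproblem responsible is matching, which is solvable in polynomial time by Edmonds' algorithm [6].

Earlier lower bounds treat the two resources separately. Jeroslow [14], and more recently Basu et al. [2] and Dey, Dubey and Molinaro [5], bound the size of trees for specified formulations. The theory begun by Yannakakis [21] and Fiorini et al. [8] bounds the size of linear formulations without branching. Its central result for us is Rothvoss' exponential bound for matching [19], extended to approximations in [3] [20]. Recent semidefinite counterparts are described by Pelleriti and Pokutta [18].

Closest to our question are Hildebrand, Weismantel and Zenklusen [12] and Cevallos, Weltge and Zenklusen [4]. They show that small formulations of matching need many integer variables. This leaves open the possibility that each objective has its own small tree, which is the possibility we exclude.

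Several ideas in the proof come from earlier work.

- Lemma 1 adapts a rectangle argument of Impagliazzo and Williams [13].
- Realizing an inconsistent parity system by cells of vertices is an idea from a 2026 OpenAI preprint on semidefinite formulations of matching. We know it from the account in [18, Sec. 1.5].
- Lemma 4 is modeled on the junta theorems of Göös et al. [11] and Kothari, Meka and Raghavendra [15]. Our version assumes only uniform marginals and small correlation.
- Comparing a few odd numbers of violations, as in Lemma 5, follows Rothvoss [19] and Göös, Jain and Watson [10].

The plan is as follows. Sec. 2 states the result. Sec. 3 finds one candidate problem that is fathomed for many objectives and contains many matchings. Secs. 4 and 5 develop an inequality that the bounds of a small linear program must respect. Sec. 6 applies it to that candidate problem, and Sec. 7 concludes.

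### 1.1 Linear Schemes, with Three Examples

Consider a problem with finitely many solutions $M$ and costs $c(M)$. A *linear scheme of size $s$* consists of the following.

(i) Each solution has a point $x(M)$ in some Euclidean space. Each cost vector $c$ has an affine function $\tilde c$ with $\tilde c(x(M))=c(M)$ for all $M$.

(ii) Certain coordinates are declared integer. On the points $x(M)$ they take integer values in ranges $[\underline x_j,\overline x_j]$ with integer endpoints, and $\sum_j(\overline x_j-\underline x_j)\le s$. A *box* is a product of integer subranges. There are thus at most $s$ *dichotomies* "$x_j\le t$ or $x_j\ge t+1$".

(iii) Each box $Q$ has a polyhedron $K(Q)$, independent of $c$, that contains every $x(M)$ whose integer coordinates lie in $Q$. It is a projection of a polyhedron defined by at most $s$ inequalities and any number of equations. Also $K(\emptyset)=\emptyset$, and $K(Q')\subseteq K(Q)$ whenever $Q'\subseteq Q$.

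A *tree* divides the initial box by successive dichotomies, and its nodes are the candidate problems. It *proves the bound* $\beta$ for $c$ if $\tilde c\ge\beta$ on $K(Q)$ for every leaf $Q$.

**Example 1.** Take any mixed-integer linear formulation, and let $K(Q)$ be its LP relaxation with the ranges $Q$ imposed. This is LP-based enumeration. Branching on a fixed list of integer-valued linear forms is included, since each form can be given its own variable.

**Example 2.** Let $K(Q)$ be the feasible region of $(\mathrm P^*)$ with the ranges $Q$ included in $X$. The scheme is small whenever the resulting sets $\operatorname{conv}X$ have small extended formulations. For 0-1 branching variables it is enough to check this at the root, because fixing variables selects a face. This covers the three examples of [9] and spanning-tree subproblems [16].

Minimizing over $K(Q)$ dominates every choice of multipliers, and hence the surrogate tests of [9, Sec. 6]. The Lagrangean cuts of [9, Sec. 4] are valid for $K(Q)$. A range restriction counts as a dichotomy with one side fathomed.

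**Example 3.** In any scheme we may replace $K(Q)$ by the empty set whenever $Q$ contains no solution. This grants an exact feasibility test. We may also replace $K(Q)$ by the intersection, over all dichotomies, of the closed convex hull of the polyhedra of the two sides. This grants a full round of disjunctive cuts at every node. By Balas' construction [1], $j$ rounds give size at most $s(3s)^j$ when $s\ge2$.

### 1.2 Notation and assumptions

Throughout, $u$ is a sufficiently large odd integer, and

$$r=u^3,\qquad k=u^6,\qquad N=kr=u^9,\qquad h=u^{64},\qquad n=2hN=2u^{73},$$

$$\rho=u^{-30},\qquad \eta=u^{-2},\qquad \kappa=800N^2 .$$

The exponents are chosen for convenience. Constants in $O(\cdot)$ are absolute, and $\log$ has base 2. The density of a set $U$ in its ambient finite space is written $[U]$. Norms are $L^2$ norms for the uniform probability measure unless marked otherwise. A *rectangle* is a product set $U\times W$.

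## 2. THE MAIN RESULT

A *parity instance* is given by a partition of the vertices of the complete graph $K_n$ into $2k$ classes, each of the odd size $rh$. An edge costs 0 if it lies within a class and 1 otherwise.

**Theorem 1.**

A. In every parity instance the minimum cost of a perfect matching is $k$.

B. Fix a linear scheme of size $s$ for perfect matching in $K_n$. Suppose that $s,T\ge2$ and $(\log s)(\log T)\le u/10$. Then the fraction of parity instances for which some tree with at most $T$ leaves proves the bound $k/u$ is less than $e^{-u/2}$.

C. Each parity instance determines a symmetric traveling-salesman instance on $3n$ cities with optimal value $k$. The Lagrangean relaxation that retains the degree equations and the 0-1 conditions has value $k$ at $\lambda=0$. The conclusion of Part B holds for these instances and every linear scheme of size $s$ for the traveling-salesman problem on $3n$ cities.

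*Proof of A, and of C from B.* A perfect matching has an edge leaving each odd class, and one edge serves at most two classes. So the cost is at least $k$. Pairing off the classes attains $k$.

For C, create cities $v,v',v''$ for each vertex $v$. Edges $vw$ keep their costs. Edges $vv'$, $v'v''$ and $v''w''$ cost 0, and all others cost $k$. A 0-1 solution of the degree equations that avoids the last kind must use both $vv'$ and $v'v''$ for every $v$. It therefore induces a perfect matching of the unprimed cities. Hence every 0-1 solution of the degree equations costs at least $k$.

Conversely, any perfect matching $M$ extends to a tour of the same cost. Use all the paths $vv'v''$, and match the doubly primed cities so as to close a single cycle. This tour does not depend on the costs. So the tour problem and its relaxation both have value $k$, and a scheme for tours yields a scheme of the same size for matchings. Q.E.D.

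Part B is proved in Sec. 6. We first make three comments.

First, its hypothesis holds when $s,T\le2^{n^{1/150}}$, and $u\ge n^{1/75}$. For another large even number of vertices, take the largest $u$ that fits and add classes of size two. Restricting attention to the matchings that contain these pairs gives the statement in the abstract.

Second, the inequalities that are hard for extended formulations are not individually hard in our model. With the feasibility test of Example 3, one odd-cut inequality is proved by branching on the edges of the cut in turn. The difficulty in Theorem 1 comes from having to prove many of them at once.

Third, it is necessary to fix the available dichotomies before seeing the costs. In the usual edge formulation, branching on the number of edges used within each class proves the bound $k$ with $2k+1$ leaves. So does adding $2k$ odd-set cuts. The theorem therefore also separates these two techniques from variable branching on every small formulation.

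## 3. FROM MANY TREES TO ONE CANDIDATE PROBLEM

**Lemma 1.** Take a finite list of points of the initial box and a finite list of trees, each with at most $T$ leaves. There is a box that contains a fraction at least $(2s)^{-\log T}$ of the points and lies within a leaf in a fraction at least $(2s+1)^{-\log T}$ of the trees.

*Proof.* We maintain a box $Q$, a sublist of trees, and in each of these trees a marked node containing $Q$. Initially all marks are at the roots.

A round proceeds as follows. Let $Q$ contain $\nu$ points at its start. While some dichotomy cuts the box into two nonempty boxes, one of which has fewer than $\nu/(2s)$ points, discard that one. No dichotomy is used twice, so the resulting box $Q'$ has at least $\nu/2$ points.

In each tree, move the mark down as long as one child contains $Q'$. If it reaches a leaf, the tree votes for $Q'$. Otherwise the dichotomy at the mark cuts $Q'$. Move the mark to the child with fewer leaves, and let the tree vote for the part of $Q'$ in that child.

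At most $2s+1$ boxes receive votes, and each has at least $\nu/(2s)$ points. Keep the most popular box and the trees that voted for it. Each round either ends with the mark at a leaf or at least halves the number of leaves below it. Hence $\lfloor\log T\rfloor$ rounds suffice. Q.E.D.

## 4. COLORINGS AND WIRINGS

### 4.1 The construction

Divide the $n$ vertices into $N$ *cells* of size $2h$, and the cells into $k$ *groups* of $r$ cells. A pair of cells in the same group is a *link*.

A *coloring* of a cell makes $h$ of its vertices red and $h$ blue. A *wiring* of a cell chooses $r-1$ distinct vertices as *ports*, one for each link at the cell, and a perfect matching of the remaining vertices. The edges of this matching are called *inner*. Let $\Sigma$ and $\Omega$ be the sets of colorings and wirings of a cell.

An element $\sigma\in\Sigma^N$ defines a parity instance, with one red and one blue class in each group. An element $\omega\in\Omega^N$ defines a perfect matching, consisting of the inner edges and, for each link, the edge between its two ports. Call an edge *mixed* if its ends differ in color. The cost $C(\sigma,\omega)$ of this matching in this instance is its number of mixed edges.

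A *pattern* $z$ assigns a color to each link. A cell is *defective* for $z$ if an even number of its links are red. For each cell, take the uniform distribution on the pairs in $\Sigma\times\Omega$ such that

- every port has the color of its link, and
- there is exactly one mixed inner edge if the cell is defective, and none otherwise.

Such pairs exist because $h$ is odd. The distribution is invariant under permutations of the cell, and these act transitively on $\Sigma$ and on $\Omega$. Both marginals are therefore uniform.

Let $\pi_z$ be the product of these distributions over whichever set of cells is under discussion.

### 4.2 Small correlation

**Lemma 2.** In a single cell, if $f:\Sigma\to\mathbb R$ has mean zero, then $\|E_{\pi_z}[f\mid\omega]\|\le\rho\|f\|$.

*Proof.* Write $Hf=E[f\mid\omega]$, and let $\sigma_v\in\{0,1\}$ be the color of vertex $v$. We use a standard decomposition (see [7]). Under permutations of the cell, the functions on $\Sigma$ split into pairwise inequivalent irreducible orthogonal subspaces $V_0,\dots,V_h$. Here $V_0$ consists of the constants, and $V_\ell$ contains

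$$f_\ell=\prod_{i=1}^{\ell}(\sigma_{2i-1}-\sigma_{2i}).$$

The self-adjoint operator $H^*H$ commutes with permutations. It therefore acts on $V_\ell$ as the scalar $\theta_\ell=\|Hf_\ell\|^2/\|f_\ell\|^2$. We must show that $\theta_\ell\le\rho^2$ for $\ell\ge1$.

Let $\mathcal E$ be the event that all the test pairs $\{2i-1,2i\}$, $i\le\ell$, are mixed. Put $q(\omega)=\Pr(\mathcal E\mid\omega)$. Then $\|f_\ell\|^2=Eq$ and $|Hf_\ell|\le q$.

Suppose that $\ell\ge2r$. We have $\theta_\ell\le\max q$. Fix $\omega$, and fix the mixed inner edge and its colors if there is one. The other inner edges are monochromatic, and the red ones form a uniform subset of prescribed size.

Choose $r-1$ test pairs that avoid the ports and the mixed edge. If one of them is an inner edge, $\mathcal E$ is impossible. Otherwise each meets two inner edges and shares an inner edge with at most two other test pairs. So at least $(r-1)/3$ of them meet pairwise distinct inner edges. Exposed in turn, each is mixed with conditional probability at most $2/3$. Hence $\theta_\ell\le(2/3)^{(r-1)/3}\le\rho^2$.

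Suppose that $\ell<2r$. Call $\omega$ *loose* if vertices 1 and 2 are not ports and their partners $1',2'$ lie outside $\{1,\dots,2\ell\}$. The permutation $(1\,2)(1'\,2')$ then fixes $\omega$ and negates $f_\ell$, so $Hf_\ell(\omega)=0$. Since $q^2\le q$, it follows that

$$\theta_\ell\le\Pr(\omega\text{ not loose}\mid\mathcal E).$$

Given $\sigma$, the law of $\omega$ is invariant under permutations within each color. A given vertex is thus a port with probability at most $r/h$. It is matched to another given vertex with probability at most $1/(h-1)$. Hence $\theta_\ell\le10r/(h-1)\le\rho^2$. Q.E.D.

Now let $I$ be a set of cells, and let $f,g$ be functions on $\Sigma^I,\Omega^I$. For $S\subseteq I$, write $f_S$ for the average of $f$ over the coordinates outside $S$. In the orthogonal decomposition $f=\sum_Sf^{=S}$ of a function on a product space [17, Ch. 8], we have $\|f^{=S}\|\le\|f_S\|$.

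In each cell, $H$ preserves constants and maps mean-zero functions to mean-zero functions with norm at most $\rho$. Taking tensor products gives

$$E_{\pi_z}fg=\sum_SE_{\pi_z}f^{=S}g^{=S},\qquad |E_{\pi_z}f^{=S}g^{=S}|\le\rho^{|S|}\|f^{=S}\|\,\|g^{=S}\|.$$

We shall use two consequences, the second by Cauchy–Schwarz:

$$|E_{\pi_z}fg-Ef\,Eg|\le\sum_{S\ne\emptyset}\rho^{|S|}\|f_S\|\,\|g_S\|,\tag{1}$$

$$|E_{\pi_z}fg|\le\|g\|\Big(\sum_S\rho^{2|S|}\|f_S\|^2\Big)^{1/2}.\tag{2}$$

## 5. AN INEQUALITY FOR RECTANGLES

In this section $I$ is any set of cells, $U\subseteq\Sigma^I$ and $W\subseteq\Omega^I$.

### 5.1 Cores

Write $U|\sigma_S\subseteq\Sigma^{I\setminus S}$ for the fiber of $U$ over $\sigma_S$. Call $S$ *heavy* at $\sigma$ if

$$[U|\sigma_S]>\kappa^{|S|}[U].$$

The empty set is never heavy. The *core* $U^\circ$ consists of the members of $U$ with no heavy set. Assign to every other member one of its inclusion-minimal heavy sets, and let $U^S$ consist of the members assigned $S$. Define $W^\circ$ and $W^S$ in the same way.

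**Lemma 3.** If $[U^\circ][W^\circ]\ge[U][W]/4$, then for every $z$

$$\big|\pi_z(U^\circ\times W^\circ)-[U^\circ][W^\circ]\big|\le\eta[U^\circ][W^\circ].$$

*Proof.* Let $f$ be the indicator of $U^\circ$. Then $f_S\le\kappa^{|S|}[U]$ everywhere, so $\|f_S\|^2\le\kappa^{|S|}[U]^2$. The same holds for $W^\circ$. By (1) the difference is at most

$$\big((1+\rho\kappa)^N-1\big)[U][W]\le 6400\,u^{-3}[U^\circ][W^\circ].\qquad\text{Q.E.D.}$$

### 5.2 Approximation by local functions

Call a function of $z$ *$d$-local* if it is a sum of nonnegative functions, each depending only on the links at some set of at most $d$ cells. The zero function is $d$-local for every integer $d$.

**Lemma 4.** For every rectangle $U\times W$ and integer $d$ there is a $d$-local function $G$ such that, for all $z$,

$$(1-\eta)G(z)\le\pi_z(U\times W)\le(1+\eta)G(z)+2^{-d}\sqrt{[U][W]}.$$

*Proof.* Put $\Delta=2^{-d}\sqrt{[U][W]}$. The marginals are uniform, so $\pi_z(U\times W)\le\sqrt{[U][W]}$. Thus $G=0$ serves if $d\le0$ or the rectangle is empty.

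Otherwise we use induction on $|I|$, and for fixed $I$ on $|U||W|$. Partition the rectangle into $U^\circ\times W^\circ$ and the pieces $U^S\times W$ and $U^\circ\times W^S$ for $S\ne\emptyset$. We approximate each piece and add the results.

If Lemma 3 applies, as it does when $I=\emptyset$, approximate the first piece by the constant $[U^\circ][W^\circ]$. There is then no additive error. If it does not apply, the first piece is a smaller rectangle, and induction gives additive error at most $\Delta/2$.

For the piece $U^S\times W$, write

$$\pi_z(U^S\times W)=\sum_{\sigma_S,\omega_S}\pi_z(\sigma_S,\omega_S)\;\pi_z\big((U^S|\sigma_S)\times(W|\omega_S)\big).$$

Apply induction with $d-|S|$ to each rectangle on the right. Its coefficient is nonnegative and depends only on the links at $S$, so the resulting sum is $d$-local. The additive error is at most $2^{|S|-d}E_{\pi_z}fg$, where

$$f(\sigma_S)=[U^S|\sigma_S]^{1/2},\qquad g(\omega_S)=[W|\omega_S]^{1/2}.$$

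Clearly $\|g\|^2=[W]$. We claim that

$$\|f_{S'}\|^2\le\kappa^{|S'|-|S|}[U]\qquad\text{for all }S'\subseteq S.\tag{3}$$

For $S'=S$ this says $[U^S]\le[U]$. Let $S'$ be a proper subset. Wherever $f>0$ the set $S$ is heavy, so $f\le[U|\sigma_S]/(\kappa^{|S|}[U])^{1/2}$. Averaging gives

$$f_{S'}\le[U|\sigma_{S'}]/(\kappa^{|S|}[U])^{1/2}.$$

Wherever $f_{S'}>0$, minimality of $S$ gives $[U|\sigma_{S'}]\le\kappa^{|S'|}[U]$. Therefore $f_{S'}^2\le\kappa^{|S'|-|S|}[U|\sigma_{S'}]$, and taking means proves (3).

By (2) and (3),

$$E_{\pi_z}fg\le(\rho^2+\kappa^{-1})^{|S|/2}\sqrt{[U][W]}\le(20N)^{-|S|}\sqrt{[U][W]}.$$

This piece thus has error at most $(10N)^{-|S|}\Delta$. Exchanging the two sides gives the same bound for $U^\circ\times W^S$. The total error is at most $\big(\tfrac12+2(e^{1/10}-1)\big)\Delta\le\Delta$. Q.E.D.

### 5.3 One, three and five defects

When all links are blue, all $r$ cells of each group are defective. Changing the color of a link changes the status of exactly its two cells. Hence the possible sets $D$ of defective cells are exactly those with an odd number of cells in each group.

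For $t\in\{1,3,5\}$, choose $D$ uniformly with $t$ cells in each group. Then choose $z$ uniformly among the patterns with defective set $D$. Let $\mu_t$ be the resulting average of $\pi_z$.

**Lemma 5.** Every rectangle $R\subseteq\Sigma^I\times\Omega^I$ satisfies

$$5\mu_1(R)+2\mu_5(R)\ge5(1-22\eta)\mu_3(R)-5\cdot2^{-4u}.$$

*Proof.* Put $d=4u$. Let $g\ge0$ depend only on the links at a set $J$ of at most $d$ cells.

Suppose that two possible defective sets agree on $J$. Their symmetric difference avoids $J$ and is even in each group. Pair off its cells within groups, and change the colors of the corresponding links. This is a bijection between the two sets of patterns, and it preserves $g$. So $E[g\mid D]$ depends only on $D\cap J$, and not on $t$.

Consequently $E_tg=\sum_{Z\subseteq J}\gamma_Zp_t(Z)$, where $\gamma_Z\ge0$ and $p_t(Z)=\Pr_t(D\cap J=Z)$.

Put $q_t(Z)=\Pr_t(D\supseteq Z)$. Given $D\supseteq Z$, any other cell lies in $D$ with probability at most $5/r$. Since $5d/r=20\eta$,

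$$(1-20\eta)q_t(Z)\le p_t(Z)\le q_t(Z).$$

Next we check that $5q_1+2q_5\ge5q_3$. For $Z=\emptyset$ this is $7\ge5$. For $|Z|=1$ it is an equality, as $q_t=t/r$. In general $q_t$ is a product of $|Z|$ factors of the form $(t-i)/(r-i)$. So for $|Z|\ge2$ we have $q_5\ge(5/3)^2q_3$, which suffices.

Every $d$-local $G$ therefore satisfies $5E_1G+2E_5G\ge5(1-20\eta)E_3G$. Now apply Lemma 4, using $(1-\eta)/(1+\eta)\ge1-2\eta$. Q.E.D.

## 6. PROOF OF THE LOWER BOUND

The rectangle supplied by Lemma 1 is large in the uniform measure, but it may have measure zero under the $\mu_t$. We repair this by fixing a few cells. An arbitrary coloring and wiring of a cell can have about $h$ mixed edges, which is far more than $k$, so the fixed values must be chosen with care.

### 6.1 Fixing cells cheaply

Put $L=u^{5/4}$.

**Lemma 6.** Let $1\le|S|\le u$, and let $U\subseteq\Sigma^S$ and $W\subseteq\Omega^S$ have densities at least $e^{-L}$. Then some pair in $U\times W$ has at most $r|S|$ mixed inner edges.

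*Proof.* Take a uniform wiring of each cell of $S$ and pair off its ports in a fixed order. This gives independent uniform perfect matchings of the cells; call their union $M$. It suffices to show that, with probability greater than $1-e^{-L}$, some member of $U$ has at most $r|S|$ mixed edges in $M$.

Regard $U$ as a set of $\pm1$ vectors indexed by the vertices of these cells. Its density in the full cube is at least $e^{-L}(2h+1)^{-|S|}\ge e^{-2L}$. Put $\Lambda=5L$.

Reveal $M$ cell by cell. As long as the current cell has $m>\Lambda^2$ unmatched vertices, match a uniformly random pair of them. We maintain an integer $j$ and a nonempty family $U'$ of sign vectors on all the unmatched vertices. Each member of $U'$ extends to a member of $U$ in which $j$ revealed edges are mixed. Let $\delta$ be the density of $U'$ in its cube, and put $\Phi=e^j/\delta$. Initially $\Phi\le e^{2L}$. We stop early if $\Phi>e^\Lambda$.

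Suppose that $vw$ is revealed. Let $\gamma=\gamma_{vw}$ be the mean of $\sigma_v\sigma_w$ over $U'$.

- If $\gamma\ge-1/2$, fix $(\sigma_v,\sigma_w)$ to the more frequent of the two equal assignments. This multiplies $\delta$ by at least $1+\gamma$.
- Otherwise fix it to the more frequent unequal assignment, and increase $j$ by one. This multiplies $\delta$ by at least $3/2$.

In both cases $\Phi$ is multiplied by at most $1-\gamma+2\gamma^2$.

The square of the sum of the $m$ signs is nonnegative, so $E\gamma\ge-1/(m-1)$.

To bound $E\gamma^2$, let $P=\sum_{v<w}\gamma_{vw}\sigma_v\sigma_w$, summed over the unmatched pairs of the cell. The hypercontractive inequality [17, Ch. 9] states that $\|P\|_q\le(q-1)\|P\|_2$ for polynomials of degree two on the cube and $q\ge2$. Since $\delta\ge e^{-\Lambda}$, Hölder's inequality gives

$$\|P\|_2^2=E_{U'}P\le\delta^{-1/\Lambda}\|P\|_\Lambda\le e\Lambda\|P\|_2.$$

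Hence $\sum\gamma_{vw}^2\le e^2\Lambda^2$. As $m>\Lambda^2$, it follows that $E\gamma^2\le2e^2/(m-1)$.

The expected multiplier of $\Phi$ is therefore at most $1+31/(m-1)$. The product of these bounds over all steps is $\exp(O(u\log u))\le e^L$. So the final value of $\Phi$ has mean at most $e^{3L}$, and it exceeds $e^\Lambda$ with probability at most $e^{-2L}$.

When it does not, $j\le\Lambda$ and at most $|S|\Lambda^2/2$ edges remain unrevealed. The sum of these two numbers is at most $r|S|$. Q.E.D.

**Lemma 7.** Let $U\times W\subseteq\Sigma^N\times\Omega^N$ have density at least $e^{-u}$. There are a set $J$ of at most $u$ cells, values $\sigma_J,\omega_J$ with at most $r|J|$ mixed inner edges, and a rectangle $R\subseteq(U|\sigma_J)\times(W|\omega_J)$, such that

$$[R]\ge e^{-u}/4\qquad\text{and}\qquad|\pi_z(R)-[R]|\le\eta[R]\ \text{ for all }z.$$

*Proof.* If Lemma 3 applies, take $R=U^\circ\times W^\circ$. Otherwise one of the cores has less than half the density of its set. Say it is $U^\circ$; the other case is symmetric.

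Since $\sum_{S\ne\emptyset}(4N)^{-|S|}<1/2$, some nonempty $S$ has $[U^S]\ge(4N)^{-|S|}[U]$. Heaviness gives $\kappa^{|S|}[U]<1$, so $|S|\le u$. The projection of $U^S$ to $\Sigma^S$ therefore has density at least $e^{-L}$. The set of $\omega_S$ with $[W|\omega_S]\ge[W]/2$ has density at least $[W]/2\ge e^{-L}$.

By Lemma 6, choose $\sigma_S$ and $\omega_S$ from these two sets with at most $r|S|$ mixed inner edges. Replace $U$ and $W$ by their fibers. The density of the rectangle grows by a factor at least $\kappa^{|S|}/2\ge e^{|S|}$.

Repeat on the remaining cells. Densities cannot exceed 1, so at most $u$ cells are fixed before Lemma 3 applies. Q.E.D.

### 6.2 Proof of Theorem 1.B

Put $\beta=k/u=u^5$. Suppose that a fraction at least $e^{-u/2}$ of the parity instances have trees with at most $T$ leaves proving $\beta$. A random relabeling of the vertices makes any parity instance uniformly distributed. We may therefore choose the cells and groups so that at least this fraction of the $\sigma\in\Sigma^N$ have such trees.

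Choose one tree for each of these $\sigma$. Apply Lemma 1 to these trees and to the integer coordinates of the points representing the matchings $\omega\in\Omega^N$. We obtain a box $Q$, a set $W$ of matchings whose points lie in $K(Q)$, and a set $U$ of instances whose trees have a leaf containing $Q$. Since $2s(2s+1)\le s^5$,

$$[U][W]\ge e^{-u/2}\,2^{-5(\log s)(\log T)}\ge e^{-u}.$$

By the nesting in (iii), the objective of each $\sigma\in U$ is at least $\beta$ on $K(Q)$. Fix a lift of each matching in $W$ to the polyhedron that projects onto $K(Q)$. Linear programming duality gives

$$C(\sigma,\omega)-\beta=\sum_{i=0}^{s}f_i(\sigma)g_i(\omega)\qquad\text{on }U\times W,\tag{4}$$

with all $f_i,g_i\ge0$. Here $g_0=1$, and the other $g_i$ are the slacks of the inequalities at the lifted points.

Take $J,\sigma_J,\omega_J$ and $R$ from Lemma 7. Regard (4) as an identity on $R$, and let $\mu_t$ refer to the cells outside $J$. Put

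$$F_t=\frac1{[R]}\int_R(C-\beta)\,d\mu_t .$$

We estimate $5F_1+2F_5-5F_3$ in two ways.

First, let $z$ have $t$ defective cells in each group, and consider a pair in the support of $\pi_z$. Each defective cell outside $J$ contributes one mixed inner edge, and the other cells outside $J$ contribute none. The edge of a link between two cells outside $J$ is not mixed. The cells of $J$ contribute at most $r|J|$ mixed inner edges and meet at most $r|J|$ links. Hence $|C-kt|\le2ru=2u^4$.

By Lemma 7, $\mu_t(R)/[R]$ is within $\eta$ of 1. Since $\eta k=u^4$, we obtain $F_t=kt-\beta+O(u^4)$. The terms in $k$ then cancel:

$$5F_1+2F_5-5F_3=-2\beta+O(u^4).\tag{5}$$

Second, each term of (4) is a nonnegative combination of indicators of subrectangles of $R$:

$$f_i(\sigma)g_i(\omega)=\int_0^{\max f_i}\!\!\int_0^{\max g_i}\mathbf 1\{f_i(\sigma)>a\}\,\mathbf 1\{g_i(\omega)>a'\}\,da'\,da.$$

The maxima are taken over the two sides of $R$. Their product is at most $n$, because $f_ig_i\le C\le n$ on $R$. Apply Lemma 5 to these subrectangles, integrate, and sum over $i$. This gives

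$$5F_1+2F_5\ge5(1-22\eta)F_3-\frac{5n(s+1)2^{-4u}}{[R]}.$$

Since $s+1\le e^u$ and $[R]\ge e^{-u}/4$, the last fraction is at most $20n(e^2/16)^u\le1$. Also $\eta F_3=O(u^4)$. Therefore

$$5F_1+2F_5-5F_3\ge-O(u^4).\tag{6}$$

Together, (5) and (6) give $\beta=O(u^4)$. This contradicts $\beta=u^5$ for large $u$. Q.E.D.

## 7. CONCLUSION

The Integrality Property identifies Lagrangean relaxations that cannot improve on the LP bound of a given formulation. When the subproblem has a small extended formulation, any improvement can also be had by reformulating. Theorem 1 shows that matching subproblems are different. They give, in polynomial time, bounds that no small linear scheme approaches with a small tree. By Example 2, this remains true when the competing algorithm uses Lagrangean relaxations of the reformulable kind, with optimal multipliers at every node.

Three questions remain. We have not tried to optimize the exponent $1/150$, and the true rate is unknown. The proof does not cover semidefinite relaxations at the nodes. It also treats only trees, and not algorithms that learn constraints in one subtree and reuse them in another.
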